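# Top scoring pair classifiers: sufficiency and near-optimality for nearly log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A top scoring pair (TSP) procedure classifies a profile of $G$ expression levels from a few comparisons between genes. Denis (2013) asked for which distributions such procedures are nearly optimal. We answer for rules that are arbitrary functions of $k$ comparisons, assuming that the equal mixture of the two classes lies within relative entropy $H$ of some log-concave law. We construct a perturbation that does not see the label and reverses each comparison with probability at most $\varepsilon$. After it, a number of comparisons polynomial in $H/\varepsilon$, and independent of $G$, is a sufficient statistic up to $\varepsilon$. Hence, for bounded $H$, a few pairs are nearly as good as the whole ranking if and only if the optimal rank-based risk is stable under such perturbations. When the log-concave law includes independent Gaussian measurement noise and has bounded second moments, an analogous characterization holds, as $G\to\infty$, for the Bayes risk of the raw levels. Empirical top scoring rules attain these benchmarks when $\log G$ is small compared with the effective sample size.

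**Keywords:** Top scoring pair classifier; Bayes risk; Sufficiency; Log-concave measure; Concentration of measure

## 1 Introduction

This article studies how much is lost by classifying a high-dimensional profile from a few comparisons between its coordinates.

Geman *et al.* (2004) proposed to diagnose a disease by checking which of two well-chosen genes is the more expressed. The rule survives any increasing normalization of the profile, and it competes on real data with far more elaborate methods. Later versions combine several comparisons through votes (Tan *et al.*, 2005; Afsari *et al.*, 2014), decision trees (Czajkowski and Kretowski, 2011) or the ordering of a small set of genes (Magis and Price, 2012).

Denis (2013) bounded the estimation error of the TSP classifier by a multiple of $\sqrt{\log(G)/N}$, where $N$ is the sample size or the expected size of the rarer class. He left open the approximation error, and proposed to characterize the families of distributions on which TSP procedures are nearly optimal. A rule based on a few comparisons clearly tolerates small measurement errors. We prove a converse: for nearly log-concave data, *any accuracy that tolerates small errors can be obtained from a few comparisons*.

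Precisely, assume that the equal mixture of the classes is within relative entropy $H\ge1$ of a log-concave law. This covers every log-concave population with an arbitrary label, with $H$ logarithmic in the frequency of the rarer class. It also covers any two nondegenerate Gaussian classes, with $H$ logarithmic in their overlap. No sparsity, independence or condition number is assumed. Let $T_k$ be the best risk of a function of $k$ comparisons. Let $B(\rho)$ be the largest Bayes risk that can result from reversing each comparison with probability at most $\rho$. Our main theorem gives
$$T_k\le B(\varepsilon)+\varepsilon\quad\text{for } k\ge C(H/\varepsilon)^{300},\qquad\text{while}\qquad B(\rho)\le T_k+2k\rho .$$
The exponent is certainly not optimal, but some power of $H$ and of $1/\varepsilon$ is necessary. With Gaussian measurement noise, bounded second moments and large $G$, we extend the comparison to classifiers that read the raw expression levels.

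The main tool is a concentration theorem. Conditioning a log-concave law on a few half-spaces from a given family makes the indicator vector of the whole family concentrated in Hamming distance. The closest earlier result is the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), of which Eldan (2020) gave a continuous version. It yields small correlations, which do not by themselves imply concentration. Austin (2018, 2020) obtains concentration, at a cost governed by the total correlation or its dual, and these can grow with $G$ in our model. The junta theorems of Friedgut (1998) and Austin (2016) concern product measures. Arnese and Lacker (2026) deduce approximate independence of typical marginals of a log-concave law from a bound on its correlations. Our key step, Lemma 5, runs in the opposite direction: nearly independent *signs* force weakly correlated *values*.

Section 2 sets up the framework. Section 3 states the approximation results and Section 4 their empirical counterpart. Section 5 gives two examples that show their limits, and Section 6 is a discussion. The theorems are proved in Section 7.

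## 2 General framework

We fix notations in Section 2.1. The classifiers, the benchmarks and the model are defined in Sections 2.2, 2.3 and 2.4.

### 2.1 Notations

Let $(X,Y)\in\mathbb R^G\times\{0,1\}$ have law $P$, with $G\ge2$. Write $p^y=P(Y=y)$ and assume $p=\min(p^0,p^1)>0$. Let $P_y$ be the law of $X$ given $Y=y$, and let $\bar P=(P_0+P_1)/2$. For $J=(i,j)$ in $\mathcal J=\{(i,j):i<j\}$, set $Z_J=\mathbf 1\{X_i<X_j\}$. We write $Z_S=(Z_J)_{J\in S}$ and $Z=Z_{\mathcal J}$.

A classifier is a measurable map $t:\mathbb R^G\to[0,1]$, giving the probability of predicting 1. Its risk is
$$R(t)=c_0E[t(X)\mid Y=0]+c_1E[1-t(X)\mid Y=1].$$
The choice $c_y=p^y$ gives the misclassification risk, and $c_y=1$ gives the weighted risk. Our theorems hold for both. The Bayes risk is $R^*=\inf_tR(t)$.

The letters $c,C$ denote positive universal constants that may change from line to line. Relative entropy is $D(\cdot\|\cdot)$ and mutual information is $I(\cdot\,;\cdot)$. A law is log-concave if it has a log-concave density on some affine subspace.

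### 2.2 TSP classifiers with several pairs

Let $\mathcal F_k$ be the set of $\{0,1\}$-valued functions of $Z_S$ with $|S|\le k$, and let $T_k=\min_{\mathcal F_k}R$. Define the score of $S$ by
$$\Delta_S=\frac12\sum_z\big|c_1P_1(Z_S=z)-c_0P_0(Z_S=z)\big|.$$
The best function of $Z_S$, randomized or not, picks the class maximizing $c_yP_y(Z_S=z)$. Its risk is $(c_0+c_1)/2-\Delta_S$, so $T_k$ is attained at a top scoring set. For $k=1$ these are the two TSP classifiers of Denis (2013).

### 2.3 Perturbed Bayes risks

A *perturbation* is a vector $X'\in\mathbb R^G$ obtained by applying a Markov kernel to $X$. The kernel may depend on $P$, but it does not see $Y$. We say that $X'$ has *rank size* at most $\rho$ if
$$P\big(Z_J(X')\ne Z_J(X)\mid Y=y\big)\le\rho\qquad\text{for all }J,y.$$
We say that it has *level size* at most $\rho$ if
$$P\big(|(X'_i-X'_j)-(X_i-X_j)|>\rho\mid Y=y\big)\le\rho\qquad\text{for all }i,j,y.$$
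Small level size allows a small error on each gene, together with an arbitrary shift common to all genes. On the logarithmic scale, such a shift is an unknown normalization constant.

Let $B(\rho)$ and $B^{\rm lev}(\rho)$ be the suprema of the Bayes risk of $(X',Y)$ over these two sets of perturbations. If some classifier, however complex, keeps its risk below $r$ under all perturbations of rank size at most $\rho$, then $B(\rho)\le r$. Also, $B(0)$ is the best risk of a function of the whole ranking $Z$, as one sees by drawing $X'$ from $\bar P(\cdot\mid Z)$.

### 2.4 The model

For $H\ge1$, let $\mathcal M(H)$ be the set of laws $P$, in any dimension, such that $D(\bar P\|Q)\le H$ for some log-concave $Q$.

**Lemma 1.** *(a) If $X$ is log-concave, then $P\in\mathcal M(1+\log(1/p))$, whatever the law of $Y$ given $X$.*

*(b) If $P_0,P_1$ are nondegenerate Gaussian laws with overlap $\beta=\int\min(dP_0,dP_1)$, then $P\in\mathcal M(1+2\log(1/\beta))$.*

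*Proof.* For (a), let $Q$ be the law of $X$. Then $\bar P\le Q/p$.

For (b), an affine change of variables makes both laws products. In each coordinate, let $Q$ have the factor with the larger variance. For $s\le1$,
$$D\big(N(m,s^2)\|N(0,1)\big)=\frac{m^2+s^2-1}{2}-\log s\le\frac{m^2}{1+s^2}+2\log\frac{1+s^2}{2s}.$$
Indeed, with $s=e^{-u}$, the terms free of $m$ vanish at $u=0$ and have derivatives $1-e^{-2u}\le2\tanh u$. The right-hand side is $-4$ times the logarithm of the Hellinger affinity of the two factors. Summing over coordinates,
$$D(P_0\|Q)+D(P_1\|Q)\le-4\log\int\sqrt{dP_0\,dP_1}\le4\log(1/\beta).$$
We conclude by convexity of $D$. □

For $0<\sigma\le1$, let $\mathcal M(H,\sigma)$ be the part of $\mathcal M(H)$ where $Q$ can be taken as the law of $V+\sigma\Gamma$. Here $V$ is log-concave with $EV_i^2\le1$ for all $i$, and $\Gamma$ is an independent standard Gaussian vector. The dependence between the coordinates of $V$ is otherwise unrestricted.

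## 3 Near-optimality of the TSP classifiers

We compare $T_k$ with rank-based classifiers in Section 3.1 and with all classifiers in Section 3.2. Section 3.3 presents the underlying concentration theorem.

### 3.1 Comparison with the whole ranking

**Theorem 1.** *Let $P\in\mathcal M(H)$ and $0<\varepsilon<1$. There are a set $S$ of at most $C(H/\varepsilon)^{300}$ pairs and a perturbation $X'$ of rank size at most $\varepsilon$ with the following properties.*

*(i) The kernel leaves $\bar P$ invariant, and $Z_S(X')=Z_S(X)$ almost surely.*

*(ii) For every classifier $t$, the function $\bar t(Z_S)=E_{\bar P}[t(X)\mid Z_S]$ satisfies*
$$\big|E[t(X')\mid Y=y]-E[\bar t(Z_S)\mid Y=y]\big|\le\varepsilon/2,\qquad y=0,1.$$

*In particular,*
$$T_k\le B(\varepsilon)+\varepsilon\qquad\text{for all }k\ge C(H/\varepsilon)^{300}.\tag{1}$$

Property (ii) says that $Z_S$ is sufficient for the perturbed data, up to $\varepsilon/2$ in total variation. One set $S$ and one perturbation serve for all classifiers and both risks.

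In the other direction, a union bound over the $k$ pairs of an optimal rule gives, for every $P$,
$$B(\rho)\le T_k+2k\rho.\tag{2}$$
Inequalities (1) and (2) immediately yield the first characterization.

**Corollary 1.** *For every $H$ and every family $\mathcal P\subset\mathcal M(H)$, in which the dimension may vary,*
$$\lim_{k\to\infty}\ \sup_{P\in\mathcal P}\big(T_k-B(0)\big)=\lim_{\rho\downarrow0}\ \sup_{P\in\mathcal P}\big(B(\rho)-B(0)\big).$$

Thus TSP procedures are uniformly near-optimal among rank-based classifiers on $\mathcal P$ exactly when the functions $B$ are equicontinuous at 0. When they are not, the accuracy that TSP procedures miss equals the accuracy that vanishing perturbations can destroy.

### 3.2 Comparison with the Bayes classifier

**Theorem 2.** *For all $\varepsilon\in(0,1)$, $H$ and $\sigma$, there is $k_0=k_0(\varepsilon,H,\sigma)$ such that*
$$T_{k_0}\le B^{\rm lev}(\varepsilon)+\varepsilon$$
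*for every $P\in\mathcal M(H,\sigma)$ with $G\ge k_0$. Moreover, along any sequence of laws in $\mathcal M(H,\sigma)$ with $G\to\infty$,*
$$\lim_{k\to\infty}\limsup_{G\to\infty}\,(T_k-R^*)=\lim_{\rho\downarrow0}\limsup_{G\to\infty}\,\big(B^{\rm lev}(\rho)-R^*\big).\tag{3}$$

This answers Denis's question in the model $\mathcal M(H,\sigma)$. TSP procedures approach the Bayes risk if and only if that risk is stable under a common shift and small gene-wise errors. Comparisons are invariant under every increasing transformation, yet only the common shift appears in (3).

### 3.3 Concentration after a few comparisons

The next result holds for any finite family $(L_J)_{J\in\mathcal J}$ of affine functions, with $Z_J=\mathbf 1\{L_J(X)>0\}$. Comparisons correspond to $L_J(x)=x_j-x_i$. Fix a probability vector $w$ on $\mathcal J$ and set
$$d_w(z,z')=\sum_Jw_J|z_J-z'_J|,\qquad\kappa(\nu)=\sup_fE_\nu\big|f(Z)-E_\nu f(Z)\big|,$$
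where $f$ ranges over the 1-Lipschitz functions for $d_w$.

**Theorem 3.** *Let $Q$ be log-concave, let $D(\nu\|Q)\le H$ with $H\ge1$, and let $0<\beta<1$. Every $S_0\subset\mathcal J$ is contained in a set $S$ such that*
$$|S\setminus S_0|\le CH^{49}\beta^{-144}\qquad\text{and}\qquad E_\nu\,\kappa\big(\nu(\cdot\mid Z_S)\big)\le\beta .$$

The bound depends neither on the dimension nor on the number or position of the half-spaces. Theorems 3, 1 and 2 are proved in Sections 7.2, 7.3 and 7.4.

## 4 Empirical TSP classifiers

Given $n$ independent copies of $(X,Y)$, let $\widehat t_k$ minimize the empirical risk over $\mathcal F_k$, with the convention $0/0=0$ for an empty class. Equivalently, one maximizes the empirical score and applies the plug-in rule of Section 2.2. Set $N=n$ for the misclassification risk and $N=np$ for the weighted risk.

**Theorem 4.** *If $P\in\mathcal M(H)$, $0<\varepsilon<1$ and $k\ge C(H/\varepsilon)^{300}$, then*
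$$E\,R(\widehat t_k)\le B(\varepsilon)+\varepsilon+C\sqrt{\frac{2^k+k\log G}{N}}.$$
*If $P\in\mathcal M(H,\sigma)$ and $\min(k,G)\ge k_0(\varepsilon,H,\sigma)$, the same bound holds with $B^{\rm lev}$ in place of $B$.*

Suppose that $\log G=o(N)$, and take $k=\lceil\frac12\log_2(N/\log G)\rceil$, which requires no knowledge of $H$. Then, for all fixed $H$ and $\rho>0$,
$$E\,R(\widehat t_k)\le B(\rho)+o(1)\qquad\text{uniformly on }\mathcal M(H).$$
This is the regime in which Denis (2013) shows that the empirical TSP matches the best single pair. With a slowly growing number of pairs, it matches every classifier whose risk is stable. The proof is in Section 7.5.

## 5 Two examples

The following examples, stated for the weighted risk, show that (1) requires $k$ to be at least of order $1/\varepsilon$ and of order $\sqrt H$.

### 5.1 Dependence on the accuracy

Let $X$ be standard Gaussian in dimension $4k+2$, and let $Y$ be the parity of $2k+1$ disjoint comparisons. Then $P\in\mathcal M(1)$. Any $k$ pairs leave both genes of one of these comparisons untouched, so $T_k=1$. On the other hand, $B(\varepsilon)+\varepsilon\le(4k+3)\varepsilon$. Hence (1) fails unless $4k+3\ge1/\varepsilon$.

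### 5.2 Dependence on the distance to log-concavity

**Proposition 1.** *There is a universal $\rho_0\in(0,1/4)$ with the following property. For every large enough power of two $d$, some $P\in\mathcal M(d)$ with Gaussian classes satisfies $B(\rho_0)\le1/4$ and $T_k\ge1-Ck/\sqrt d$ for all $k$.*

In particular, the assumption of Theorem 1 cannot be replaced by log-concavity of each class.

*Proof.* Let $O$ be an orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$, and let $W=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix}$. Take $X=(U,U')$, where $U$ has law $N(0,\mathrm{Id}+(y-\frac12)W)$ in class $y$, and $U'$ is an independent standard Gaussian vector in $\mathbb R^{2d}$. Each class has relative entropy $\frac d2\log\frac43\le d$ with respect to the standard Gaussian law.

A principal submatrix of $W$ of order at most $2k$ has operator norm at most 1 and squared Frobenius norm at most $4k^2/d$. Each marginal of $P_y$ on $2k$ genes is therefore within relative entropy $Ck^2/d$ of the standard Gaussian law. Pinsker's inequality gives the bound on $T_k$.

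Let $s_a=\operatorname{sign}(U_a-U'_a)$ and $f(s)=s^\top Ws/(2d)$. The arcsine formula gives
$$(2y-1)E[f(s)\mid Y=y]=\frac1{\pi d}\sum_{a,b}W_{ab}\arcsin(W_{ab}/4)\ge\frac1{2\pi}.$$
On $[-1,1]^{2d}$ we have $|f(s)-f(s')|\le2\|s-s'\|_2/\sqrt{2d}$. Replace each sign by $(U_a-U_a')/h$, truncated to $[-1,1]$. This changes $f$ by at most $C\sqrt h$ in $L^1$, and the result has variance at most $C/(h^2d)$ by the Gaussian Poincaré inequality. Hence $f(s)-E[f(s)\mid Y]\to0$ in $L^1$ in each class as $d\to\infty$.

A perturbation of rank size at most $\rho$ changes $f$ by at most $4\sqrt\rho$ in $L^1$. The rule $\mathbf 1\{f>0\}$ thus errs with probability at most $8\pi\sqrt\rho+o(1)$ in each perturbed class. □

## 6 Discussion

For nearly log-concave data, our results identify the accuracy that TSP procedures give up with the accuracy that small measurement errors can remove. The errors in question are worst-case. They do not see the label, but they may depend on the profile and be correlated across genes.

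The results are structural and do not prescribe a practical $k$. The exponent in Theorem 1 is far from the lower bounds of Section 5, and we claim no polynomial bound for $k_0$ in Theorem 2. Exhaustive search examines up to $G^{2k}$ sets of pairs. Finally, our rules are arbitrary functions of the selected comparisons. Characterizing the distributions for which a majority vote suffices remains open.

## 7 Proof

In Sections 7.1 and 7.2 we work in the setting of Section 3.3.

### 7.1 Known facts and three useful lemmas

Log-concavity is preserved by affine images, by convolution and by conditioning on a convex set of positive measure. We also use four known facts.

**(F1)** A log-concave density $g$ on $\mathbb R$, with distribution function $F$, mean $m$ and standard deviation $s$, satisfies
$$\frac{\min(F(x),1-F(x))}{\sqrt3\,s}\le g(x)\le\frac Cs\,e^{-c|x-m|/s}$$
(Bobkov, 1999; Lovász and Vempala, 2007). Hence a log-concave variable $U$ satisfies $E|U-\operatorname{med}U|\ge c\sqrt{\operatorname{Var}U}$. If $EU^2=1$, then also $P(|U|\le h)\le Ch$ for all $h>0$. Indeed, either $U=\pm1$ is constant, or $m^2+s^2=1$ forces $g\le C$ on $[-\frac12,\frac12]$.

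**(F2)** A log-concave vector $W$ with covariance $A$ has Poincaré constant at most $C(\operatorname{tr}A^2)^{1/2}$ (Lee and Vempala, 2024, with Cheeger's inequality). By Gromov and Milman (1983), every 1-Lipschitz $g$ then satisfies, when $A\neq0$,
$$E\exp\big(c\,|g(W)-Eg(W)|/(\operatorname{tr}A^2)^{1/4}\big)\le2 .$$

**(F3)** The variational formula for relative entropy gives $E_\nu g\le D(\nu\|\mu)+\log E_\mu e^g$. In particular, $\nu(A)\log(1/\mu(A))\le D(\nu\|\mu)+\log2$ for every event $A$.

**(F4)** Under a density proportional to $e^{-\Phi}$ on an open convex set, with $\nabla^2\Phi\succ0$, one has $\operatorname{Var}g\le E\langle(\nabla^2\Phi)^{-1}\nabla g,\nabla g\rangle$ (Brascamp and Lieb, 1976).

For a law $\mu$ of $X$, define
$$\tau_m(\mu)=E\,I_\mu(Z_{J_0};Z_{J_1},\dots,Z_{J_m}),$$
where the expectation is over independent indices $J_0,\dots,J_m$ with law $w$.

**Lemma 2.** *If $X\sim\mu$ and $\Theta$ is any random variable defined jointly with $X$, then*
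$$\sum_Jw_JI(Z_J;\Theta)\le\tau_m(\mu)+I(X;\Theta)/m .$$

*Proof.* For fixed $J_1,\dots,J_m$, the chain rule gives
$$I(Z_{J_l};\Theta)\le I(Z_{J_l};Z_{J_1},\dots,Z_{J_{l-1}})+I(Z_{J_l};\Theta\mid Z_{J_1},\dots,Z_{J_{l-1}}).$$
Summed over $l\le m$, the last terms give at most $I(X;\Theta)$. The first term on the right has average at most $\tau_m(\mu)$ over the indices. □

The next lemma keeps the deficit in Knothe's (1957) proof of the Brunn–Minkowski inequality. This use of the deficit follows Eldan and Klartag (2014) and Cordero-Erausquin and Gozlan (2017).

Let $g,\tilde g$ be positive log-concave densities on $\mathbb R^d$, and let $\omega$ be uniform on $(0,1)^d$. Define $A_j=a_j(\omega_j)$ recursively, where $a_j$ is the quantile function of the $j$th coordinate under $g$, given that the earlier ones equal $A_1,\dots,A_{j-1}$. Define $\tilde A_j=b_j(\omega_j)$ likewise from $\tilde g$. Then $A$ and $\tilde A$ have densities $g$ and $\tilde g$. The functions $a_j,b_j$ depend on $\omega_1,\dots,\omega_{j-1}$, and each is an increasing $C^1$ bijection from $(0,1)$ onto $\mathbb R$.

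**Lemma 3.** *If $\tilde g\le2g$, then $\theta_j=(a_j'-b_j')/(a_j'+b_j')$ satisfies $\sum_{j\le d}E\,\theta_j(\omega_j)^2\le\log2$.*

*Proof.* We have $g(A)\prod_ja'_j=\tilde g(\tilde A)\prod_jb'_j=1$, the derivatives being taken at $\omega_j$. Successive substitutions in $\omega_d,\dots,\omega_1$ give
$$E\Big[g\Big(\frac{A+\tilde A}2\Big)\prod_j\frac{a'_j+b'_j}2\Big]=1.$$
By log-concavity, $g((A+\tilde A)/2)\ge(g(A)\tilde g(\tilde A)/2)^{1/2}$. Therefore $E\prod_j(1-\theta_j^2)^{-1/2}\le\sqrt2$. We conclude with $(1-\theta^2)^{-1/2}\ge e^{\theta^2/2}$ and Jensen's inequality. □

So most pairs of conditional laws are nearly translates of each other. The next lemma shows that the translation is small if both laws give nearly the same mass to the negative half-line. Norms are taken on $(0,1)$.

**Lemma 4.** *Let $a,b$ be the quantile functions of two positive log-concave densities on $\mathbb R$. Set $q=a^{-1}(0)$, $\tilde q=b^{-1}(0)$ and $\theta=(a'-b')/(a'+b')$. For $\alpha\in[0,1]$ and $v=\min(\alpha,1-\alpha)$,*
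$$v\|a-b\|_1\le C\,(\|a\|_2+\|b\|_2)\big(\|\theta\|_2^2+|q-\alpha|+|\tilde q-\alpha|\big)^{1/2}.$$

*Proof.* Assume $v>0$. By (F1), $\min(u,1-u)\,a'(u)\le\sqrt3\|a\|_2$, and similarly for $b$. Integrating $a'-b'$ from $\alpha$ gives
$$\|a-b\|_1\le|a(\alpha)|+|b(\alpha)|+\int_0^1|a'-b'|(u)\,\big(u\mathbf 1_{u<\alpha}+(1-u)\mathbf 1_{u>\alpha}\big)\,du .$$
The last weight is at most $u(1-u)/v$. So $v$ times the integral is at most $\sqrt3(\|a\|_2+\|b\|_2)\|\theta\|_1$.

If $|q-\alpha|\le v/2$, the bound on $a'$ gives $v|a(\alpha)|\le2\sqrt3\|a\|_2|q-\alpha|$. Otherwise, monotonicity gives $|a(\alpha)|\le\|a\|_2/\sqrt v$, whence $v|a(\alpha)|\le\|a\|_2\sqrt{2|q-\alpha|}$. The term $|b(\alpha)|$ is treated in the same way. □

### 7.2 Proof of Theorem 3

Let $\mu$ be log-concave. Multiply each $L_J$ by a positive constant so that $E_\mu L_J^2=1$. If $L_J$ vanishes $\mu$-almost surely, replace it by $-1$. This changes $Z$ only on a $\mu$-null set. Put
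$$\alpha_J=\mu(Z_J=0),\qquad v_J=\min(\alpha_J,1-\alpha_J),\qquad W=\big(\sqrt{w_J}\,v_JL_J(X)\big)_{J\in\mathcal J}.$$
The covariance of $W$ has trace at most 1. Let $\lambda(\mu)$ be its largest eigenvalue.

**Lemma 5.** *For every integer $d\ge1$ and $m=d^4$,*
$$\lambda(\mu)\le C\big(d^{-2}+\tau_m(\mu)\big)^{1/4}.$$

*Proof.* Write $\lambda=\lambda(\mu)$ and $\tau=\tau_m(\mu)$, and assume $\lambda>0$. Let $U=\langle u,W\rangle$ for a top unit eigenvector $u$. The half-space $K=\{U>\operatorname{med}U\}$ has measure $1/2$. Set
$$\delta_J=v_J\big(E[L_J\mid K]-EL_J\big)=v_JE[L_J(2\mathbf 1_K-1)],$$
so that $|\delta_J|\le1$. By (F1) and the Cauchy–Schwarz inequality,
$$c\sqrt\lambda\le E|U-\operatorname{med}U|=\sum_Ju_J\sqrt{w_J}\,\delta_J\le\Big(\sum_Jw_J|\delta_J|\Big)^{1/2}.\tag{4}$$

Draw $J_1,\dots,J_d$ independently from $w$. Put $\Lambda_j=L_{J_j}(X)+\Gamma_j/d$, with independent standard Gaussian $\Gamma_j$. For fixed indices, let $g$ be the density of $\Lambda$ and $\tilde g$ its density given $K$. Both are positive and log-concave, and $\tilde g\le2g$.

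Build $A$ and $\tilde A$ as in Lemma 3. Then $\delta_{J_j}=v_{J_j}E(\tilde A_j-A_j)$, $E\|a_j\|_2^2\le2$ and $E\|b_j\|_2^2\le4$. Apply Lemma 4 to $a_j,b_j$ with $\alpha=\alpha_{J_j}$, and average over $\omega$, $j$ and the indices. With $q_j=a_j^{-1}(0)$ and $\tilde q_j=b_j^{-1}(0)$, the Cauchy–Schwarz inequality and Lemma 3 give
$$\sum_Jw_J|\delta_J|\le C\Big(\frac1d+\frac1d\sum_{j\le d}E\big[|q_j-\alpha_{J_j}|+|\tilde q_j-\alpha_{J_j}|\big]\Big)^{1/2}.\tag{5}$$

For fixed indices, let $\Theta_j=(\Lambda_1,\dots,\Lambda_{j-1},\mathbf 1_K)$ and $\pi_j=P(\Lambda_j\le0\mid\Theta_j)$. The variable $q_j$ has the law of $E[\pi_j\mid\Lambda_1,\dots,\Lambda_{j-1}]$, and $\tilde q_j$ has the law of $\pi_j$ given $K$. So the $j$th expectation in (5) is at most $3E|\pi_j-\alpha_{J_j}|$. By (F1), the added noise changes the sign of $L_{J_j}$ with probability at most $C/d$. Pinsker's inequality thus gives
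$$E|\pi_j-\alpha_{J_j}|\le C/d+I(Z_{J_j};\Theta_j)^{1/2}.$$
The Gaussian maximum entropy bound gives
$$I(X;\Theta_j)\le\log2+\tfrac d2\log(1+d^2)\le2d^2 .$$
The definition of $\Theta_j$ does not involve $J_j$, so we may average over $J_j$ by Lemma 2. The average of $I(Z_{J_j};\Theta_j)$ is at most $\tau+2d^{-2}$. The right-hand side of (5) is therefore at most $C(d^{-2}+\tau)^{1/4}$, and (4) concludes. □

For $\nu\ll\mu$, let $\gamma(\nu,\mu)$ be the $w$-average over $J$ of the relative entropy of the law of $Z_J$ under $\nu$ with respect to its law under $\mu$.

**Lemma 6.** *If $\mu$ is log-concave and $D(\nu\|\mu)<\infty$, then*
$$\kappa(\nu)\le C\gamma(\nu,\mu)^{1/2}+C\lambda(\mu)^{1/12}\big(1+D(\nu\|\mu)\big)^{1/3}.$$

*Proof.* Set $\zeta=\lambda(\mu)^{1/4}(1+D(\nu\|\mu))$. The square of the covariance of $W$ has trace at most $\lambda(\mu)$. By (F2) and (F3), every 1-Lipschitz $g$ satisfies
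$$E_\nu|g(W)-E_\mu g(W)|\le C\zeta.\tag{6}$$

Fix $h>0$ and call $J$ regular if $v_J>\sqrt h$. For regular $J$, let $\tilde Z_J$ be $\frac12+v_JL_J/(2h)$ truncated to $[0,1]$. For the other $J$, let $\tilde Z_J$ be the more likely value of $Z_J$ under $\mu$. By Pinsker's inequality, these other indices contribute at most $\sqrt h+\gamma(\nu,\mu)^{1/2}$ to $E_\nu d_w(Z,\tilde Z)$.

The contribution of the regular indices to $d_w(Z,\tilde Z)$ is at most
$$\chi=\sum_{J\text{ regular}}w_J\big(1-v_J|L_J|/h\big)_+ .$$
By (F1), $E_\mu\chi\le C\sqrt h$. By the Cauchy–Schwarz inequality, $\chi$ is a $(1/h)$-Lipschitz function of $W$. So (6) gives $E_\nu\chi\le C\sqrt h+C\zeta/h$.

Now let $f$ be 1-Lipschitz for $d_w$, and extend it to $[0,1]^{\mathcal J}$ with the same constant. Then $f(\tilde Z)$ is also a $(1/h)$-Lipschitz function of $W$. Using (6) again,
$$E_\nu|f(Z)-E_\nu f(Z)|\le2E_\nu|f(Z)-E_\mu f(\tilde Z)|\le C\big(\gamma(\nu,\mu)^{1/2}+\sqrt h+\zeta/h\big).$$
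Take $h=\zeta^{2/3}$, or let $h\to0$ if $\zeta=0$. □

We finish with the entropy argument of the pinning lemma, transferred from $Q$ to $\nu$. Fix $d$ and set $m=d^4$. Draw $J_1,J_2,\dots$ independently from $w$, and independently of $X$. Let $S_l=S_0\cup\{J_1,\dots,J_{lm}\}$, and let $\mathcal G_l$ be generated by $J_1,\dots,J_{lm}$ and $Z_{S_l}$. Let $\mu_l$ and $\nu_l$ be the conditional laws of $X$ given $\mathcal G_l$ under $Q$ and $\nu$. The cells of $Z_{S_l}$ are convex, so $\mu_l$ is log-concave. Write $\tau^{(l)}=\tau_m(\mu_l)$ and $\gamma^{(l)}=\gamma(\nu_l,\mu_l)$.

Let $e_l\in[0,1]$ be the $w$-average of the Shannon entropies of the $Z_J$ under $\mu_l$. By the definition of $\tau_m$,
$$E_Q[1+e_{l+1}\mid\mathcal G_l]=1+e_l-\tau^{(l)}\le(1+e_l)\exp(-\tau^{(l)}/2).$$
Hence $(1+e_l)\exp(\frac12\sum_{i<l}\tau^{(i)})$ is a supermartingale under $Q$, and $E_Q\exp(\frac12\sum_l\tau^{(l)})\le2$. By (F3),
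$$\sum_lE_\nu\tau^{(l)}\le2(H+\log2)\le4H .$$
In the chain rule for the relative entropy of the sequence $(Z_{S_0},J_1,Z_{J_1},J_2,Z_{J_2},\dots)$, the term of $Z_{J_{lm+1}}$ equals $E_\nu\gamma^{(l)}$. Thus $\sum_lE_\nu\gamma^{(l)}\le H$. The chain rule also gives $E_\nu D(\nu_l\|\mu_l)\le H$ for each $l$.

There is therefore some $l<\lceil H\rceil d^2$ with $E_\nu(\tau^{(l)}+\gamma^{(l)})\le5d^{-2}$. By Lemmas 5 and 6 and the concavity of $(x,y)\mapsto x^{1/48}y^{1/3}$,
$$E_\nu\kappa(\nu_l)\le C/d+C(6d^{-2})^{1/48}(1+H)^{1/3}\le CH^{1/3}d^{-1/24}.$$
Choose $d=\lceil CH^8\beta^{-24}\rceil$ with $C$ large enough that this is at most $\beta$. Fix a realization of the indices that does no worse than the average. At most $2Hd^6\le CH^{49}\beta^{-144}$ indices have been added to $S_0$. □

### 7.3 Proof of Theorem 1

We choose $S$ by an energy increment, as in Szemerédi's regularity lemma. We then transport mass within each cell so as to hide the likelihood ratio. Transport is used in a similar way to hide an attribute by Feldman *et al.* (2015), and to bound adversarial risks by Bhagoji *et al.* (2019).

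In this proof $X\sim\bar P$, unless we condition on $Y$. Let $\ell=dP_1/d\bar P\in[0,2]$, so that $dP_0/d\bar P=2-\ell$. Let $\xi$ be $\ell(X)$ rounded down to a multiple of $\varepsilon/2$. It takes $M\le5/\varepsilon$ values. Set $\beta=\varepsilon/(4M)$, and let $k_1=CH^{49}\beta^{-144}$ be the bound of Theorem 3.

*Choice of $S$.* Write $\eta_u^S=\bar P(\xi=u\mid Z_S)$ and $\mathcal E(S)=\sum_uE(\eta^S_u)^2\in[0,1]$. Start from the empty set, and add at most $k_1$ pairs whenever this raises $\mathcal E$ by more than $\beta^2$. The process stops at a set $S$ with
$$|S|\le k_1\beta^{-2}\le CH^{49}\varepsilon^{-292}.$$
For every $S'\supset S$ with $|S'\setminus S|\le k_1$,
$$\sum_uE(\eta_u^{S'}-\eta_u^S)^2=\mathcal E(S')-\mathcal E(S)\le\beta^2.\tag{7}$$

*Transport for fixed weights.* Let $\mathcal C$ be the set of couplings $(X,X')$ in which $X\sim\bar P$ and the law of $X'$ given $(Z_S(X),\xi)=(z,u)$ is $\bar P(\cdot\mid Z_S=z)$. Every such coupling satisfies (i).

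Fix $w$. Minimizing $E\,d_w(Z(X),Z(X'))$ over $\mathcal C$ is a finite transport problem for each $(z,u)$, because any coupling of the sign vectors lifts to the profiles. By Kantorovich–Rubinstein duality, the minimum equals
$$\sum_uE\big[F_u\,(\mathbf 1\{\xi=u\}-\eta^S_u)\big],\qquad F_u=f_{Z_S,u}(Z),\tag{8}$$
for some functions $f_{z,u}$ that are 1-Lipschitz for $d_w$. Since $d_w\le1$, we can take them with values in $[0,1]$.

Apply Theorem 3 with $\nu=\bar P$ and $S_0=S$, and call the resulting set $S'$. On each cell of $Z_{S'}$, the variable $F_u$ agrees with a 1-Lipschitz function of $Z$. So $\bar F_u=E[F_u\mid Z_{S'}]$ satisfies $E|F_u-\bar F_u|\le\beta$. By (7), each term of (8) is at most
$$\beta+E\big[\bar F_u(\eta_u^{S'}-\eta_u^S)\big]\le2\beta .$$
The minimum is therefore at most $2M\beta=\varepsilon/2$.

*One coupling for all pairs.* As the coupling ranges over $\mathcal C$, the vectors $\big(P(Z_J(X')\ne Z_J(X))\big)_J$ form a polytope. We have bounded the minimum of every $w$-average over this polytope by $\varepsilon/2$. By the minimax theorem, one coupling has all these probabilities at most $\varepsilon/2$. Take its conditional law of $X'$ given $X$ as the kernel. Since $P_y\le2\bar P$, its rank size is at most $\varepsilon$.

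*Sufficiency.* By construction, $E[t(X')\mid Z_S,\xi]=\bar t(Z_S)$. Hence
$$\big|E[\ell(X)(t(X')-\bar t(Z_S))]\big|=\big|E[(\ell(X)-\xi)(t(X')-\bar t(Z_S))]\big|\le\varepsilon/2 .$$
This is (ii) for $y=1$. The case $y=0$ follows with $2-\ell$ and $2-\xi$. Finally, $c_0+c_1\le2$, so every classifier applied to $X'$ has risk at least $T_k-\varepsilon$ when $k\ge|S|$. This proves (1). □

### 7.4 Proof of Theorem 2

We first show that a bounded panel of reference genes turns ranks into differences of levels.

**Lemma 7.** *For all $\eta>0$ and $\sigma\in(0,1]$, there is $r=r(\eta,\sigma)$ with the following property. Let $Q$ be as in the definition of $\mathcal M(H,\sigma)$, with $G\ge r$. For all $i,j$, some function $\psi_{ij}$ of the ordering of the genes $\{1,\dots,r\}\cup\{i,j\}$ satisfies*
$$Q\big(|X_i-X_j-\psi_{ij}|>\eta\big)\le\eta .$$

*Proof.* Here $X=V+\sigma\Gamma$, and constants may depend on $\sigma$. Let $X^r=(X_1,\dots,X_r)$, with ordering $\Pi$, order statistics $X_{(l)}$ and empirical distribution function $\widehat F$. With $\varphi$ the standard Gaussian density, set
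$$g(x)=\frac1{r\sigma}\sum_{l\le r}\varphi\Big(\frac{x-V_l}\sigma\Big),\qquad F(x)=\int_{-\infty}^xg,\qquad A(x)=\frac1{r\sigma}\sum_{l\le r}\Gamma_l\mathbf 1\{X_l>x\}.$$
Then $E[\widehat F\mid V]=F$ and $E[A\mid V]=g$. Given $V$, the summands are independent. Symmetrization and Doob's maximal inequality give
$$E\|\widehat F-F\|_\infty+E\|A-g\|_\infty\le Cr^{-1/2}.\tag{9}$$
Since $|g'|\le C$, the estimator $\widehat g(x)=r^{1/4}(\widehat F(x+r^{-1/4})-\widehat F(x))$ satisfies $E\|\widehat g-g\|_\infty\le Cr^{-1/4}$.

Let $A_l=E[A(X_{(l)})\mid X^r]$. The variable $\widehat g(X_{(l)})$ is a function of $X^r$, so Jensen's inequality gives $E|A_l-\widehat g(X_{(l)})|\le E\|A-\widehat g\|_\infty$. Consequently,
$$E|A_l-g(X_{(l)})|\le Cr^{-1/4}.\tag{10}$$

Next we show that $\Pi$ nearly determines $A_l$. The density $e^{-\Phi}$ of $X^r$ is smooth and log-concave. Differentiating the convolution gives
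$$\nabla\Phi(X^r)=\sigma^{-1}E[\Gamma^r\mid X^r],\qquad0\preceq\nabla^2\Phi\preceq\sigma^{-2}\,\mathrm{Id}.$$
Thus $A_l=\langle u,\nabla\Phi(X^r)\rangle/r$, where $u\in\{0,1\}^r$ marks the genes of rank above $l$. Fixing $\Pi$ fixes $u$ and restricts $X^r$ to a convex cone. By (F4),
$$\operatorname{Var}(A_l\mid\Pi)\le r^{-2}E[u^\top\nabla^2\Phi\,u\mid\Pi]\le\frac1{r\sigma^2}.$$
If the Hessian is singular, we apply (F4) to $\Phi+h\|x\|^2$ and let $h\to0$. With (10), the function $a_l=E[A_l\mid\Pi]$ satisfies
$$E|a_l-g(X_{(l)})|\le Cr^{-1/4}.\tag{11}$$

Choose $b\geq1$ with $6/b^2\le\eta/2$. Let $\Omega$ be the event that $|X_i|,|X_j|\le b$ and that at least half of $V_1,\dots,V_r$ lie in $[-b,b]$. By Markov's inequality, $\Omega$ fails with probability at most $\eta/2$. On $\Omega$, we have $g\ge\delta:=\varphi(2b/\sigma)/(2\sigma)$ throughout $[-b,b]$. Define
$$\Psi(x)=\frac1r\sum_{l:\,X_{(l)}\le x}\frac1{\max(a_l,\delta)},\qquad\psi_{ij}=\Psi(X_i)-\Psi(X_j).$$
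This is a function of the required ordering.

Work on $\Omega$ and suppose, by symmetry, that $X_j\le X_i$. Then $\psi_{ij}$ differs from $\int_{(X_j,X_i]}g^{-1}\,d\widehat F$ by at most $\delta^{-2}r^{-1}\sum_l|a_l-g(X_{(l)})|$. By integration by parts, this integral differs from $\int_{X_j}^{X_i}g^{-1}\,dF=X_i-X_j$ by at most $(2/\delta+Cb/\delta^2)\|\widehat F-F\|_\infty$. By (9) and (11),
$$E\big[\mathbf 1_\Omega\,|X_i-X_j-\psi_{ij}|\big]\le C(\eta,\sigma)\,r^{-1/4}.$$
Markov's inequality concludes for $r$ large enough. □

We now prove the theorem. By (F3), every event $A$ with $Q(A)<1$ satisfies
$$\bar P(A)\le2H/\log(1/Q(A)).\tag{12}$$
Choose $\eta\le\varepsilon/2$ with $2H/\log(1/\eta)\le\varepsilon/8$, and take $r$ from Lemma 7. Assume $G\ge r$, and apply Theorem 1 with $\varepsilon'=\varepsilon/(2(r+2)^2)$.

Fix $i,j$. When $X\sim\bar P$, we also have $X'\sim\bar P$. By (12), the approximation of Lemma 7 fails for $X$ or for $X'$ with probability at most $\varepsilon/4$ under $\bar P$, hence at most $\varepsilon/2$ in each class. In each class, the relevant ordering differs between $X$ and $X'$ with probability at most $(r+2)^2\varepsilon'=\varepsilon/2$. Outside these events,
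$$|(X_i'-X_j')-(X_i-X_j)|\le2\eta\le\varepsilon .$$
So $X'$ has level size at most $\varepsilon$. Theorem 1(ii) now gives the first assertion, with $k_0=\max(r,\lceil C(H/\varepsilon')^{300}\rceil)$. The inequality "$\le$" in (3) follows.

Conversely, let $X'$ have level size at most $\rho<\sigma$. A comparison can be reversed only if the corresponding difference moves by more than $\rho$, or if $|X_i-X_j|\le\rho$. The Gaussian noise gives $Q(|X_i-X_j|\le\rho)\le\rho/\sigma$. By (12), $X'$ has rank size at most $\rho'=\rho+4H/\log(\sigma/\rho)$. By (2), $B^{\rm lev}(\rho)\le T_k+2k\rho'$. Letting $G\to\infty$, then $\rho\to0$, then $k\to\infty$ gives the reverse inequality. □

### 7.5 Proof of Theorem 4

We use the finite-class argument of Denis (2013). We have $\log|\mathcal F_k|\le2^k+2k\log G$ and
$$R(\widehat t_k)-T_k\le2\max_{t\in\mathcal F_k}|\widehat R(t)-R(t)|,$$
where $\widehat R$ is the empirical risk. For the misclassification risk, Hoeffding's inequality and a union bound control the expected maximum by $C\sqrt{\log|\mathcal F_k|/n}$.

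For the weighted risk, condition on the labels and let $N_y$ be the size of class $y$. That class contributes at most $C\sqrt{\log|\mathcal F_k|/(N_y+1)}$, including when $N_y=0$. Moreover $E[1/(N_y+1)]\le1/(np)$. In both cases, therefore,
$$E\,R(\widehat t_k)\le T_k+C\sqrt{(2^k+k\log G)/N}.$$
Theorems 1 and 2 complete the proof. □

## References

Afsari, B., Braga-Neto, U. M. and Geman, D. (2014). Rank discriminants for predicting phenotypes from RNA expression. *Ann. Appl. Stat.* **8**, 1469–1491.

Arnese, M. and Lacker, D. (2026). Approximate independence of typical marginals of high-dimensional probability measures. arXiv:2611.07460.

Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.* **211**, 221–238.

Austin, T. (2018). Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS* **128**, 1–119.

Austin, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika* **56**, 459–499.

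Bhagoji, A. N., Cullina, D. and Mittal, P. (2019). Lower bounds on adversarial robustness from optimal transport. *Advances in Neural Information Processing Systems* **32**.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* **27**, 1903–1921.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366–389.

Cordero-Erausquin, D. and Gozlan, N. (2017). Transport proofs of weighted Poincaré inequalities for log-concave distributions. *Bernoulli* **23**, 134–158.

Czajkowski, M. and Kretowski, M. (2011). Top scoring pair decision tree for gene expression data analysis. In *Software Tools and Algorithms for Biological Systems*. Springer.

Denis, C. (2013). Top scoring pair classifiers: asymptotics and applications. Preprint, MAP5, Université Paris Descartes.

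Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* **176**, 737–755.

Eldan, R. and Klartag, B. (2014). Dimensionality and the stability of the Brunn–Minkowski inequality. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* **13**, 975–1007.

Feldman, M., Friedler, S. A., Moeller, J., Scheidegger, C. and Venkatasubramanian, S. (2015). Certifying and removing disparate impact. *Proc. KDD*, 259–268.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* **18**, 27–35.

Geman, D., d'Avignon, C., Naiman, D. Q. and Winslow, R. L. (2004). Classifying gene expression profiles from pairwise mRNA comparisons. *Stat. Appl. Genet. Mol. Biol.* **3**.

Gromov, M. and Milman, V. D. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.* **105**, 843–854.

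Knothe, H. (1957). Contributions to the theory of convex bodies. *Michigan Math. J.* **4**, 39–52.

Lee, Y. T. and Vempala, S. S. (2024). Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing. *Ann. of Math.* **199**, 1043–1092. The result used is Theorem 12 of arXiv:1612.01507.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307–358.

Magis, A. T. and Price, N. D. (2012). The top-scoring 'N' algorithm: a generalized relative expression classification method from small numbers of biomolecules. *BMC Bioinformatics* **13**, 227.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* **19**, 385–403.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*, 373–387.

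Tan, A. C., Naiman, D. Q., Xu, L., Winslow, R. L. and Geman, D. (2005). Simple decision rules for classifying human cancers from gene expression profiles. *Bioinformatics* **21**, 3896–3904.
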